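# For-Profit and Not-for-Profit Aggregators of Homogeneous DER Pools Cannot Both Fail under Proportional Penalty Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed energy resources (DERs) can reach the wholesale market through profit-maximizing aggregators, or through not-for-profit aggregators that pass on the wholesale price. We compare the two designs when prosumers with uncertain capacities respond to a uniform price and share shortfall penalties proportionally. Either design can forfeit almost all of the first-best savings. We prove that they cannot both do so in the same market.

Suppose that prosumers form pools of at least $N\ge2$ members, and that each pool is homogeneous, has exchangeable capacities, and plays a symmetric equilibrium. For all such capacity distributions, concave utilities, convex generation costs and DC networks, the better design secures a fraction $1/(1+\sqrt2\,N/(N-1))$ of the first-best savings. This tends to $\sqrt2-1\approx0.414$, and the limit cannot be raised above $0.44$. On radial networks the fraction is $(N-1)/(2N-1)$, and the limit $1/2$ is optimal. The guarantee fails for heterogeneous pools. For those, we give a tight bound on the price of aggregation in terms of DER penetration.

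## 1. Introduction

Rooftop panels, home batteries and flexible loads are too small to be dispatched individually by a system operator. An aggregator must collect their offers, commit to a day-ahead quantity, and answer for any shortfall in real time. Regulators must decide whether this intermediary should be allowed to earn a margin.

Alshehri, Ndrio, Bose and Başar [1] modeled a for-profit aggregator as a Stackelberg leader. She posts a uniform price to homogeneous prosumers and divides her shortfall penalty by the proportional rule of Lin and Bitar [2]. The authors defined the *price of aggregation* ($\mathsf{PoAg}$) and computed it for linear utilities and perfectly dependent, uniformly distributed capacities. They closed by asking whether for-profit or not-for-profit entities should aggregate DERs.

Related work obtains efficiency by changing the contract. Gao, Alshehri and Birge [3] add prosumer-specific participation fees, in a model where capacities are known when offers are made. Khazaei and Zhao [4] pay producers for surpluses that offset the shortfalls of others. Their rule is efficient whenever a pure equilibrium exists, which is guaranteed under a condition on the distribution. Other papers study equilibrium existence under proportional sharing [5], the allocation of imbalance costs [6], and fairness in aggregator pricing [7]. We know of no distribution-free comparison of the two designs under the contract of [1].

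This paper provides one. The two designs err in opposite directions. A for-profit aggregator marks down her price and buys too little. Under a not-for-profit aggregator, each prosumer counts on his neighbors' unused capacity, and the pool promises too much. Either error can destroy nearly all the value of the DERs. Our main result, Theorem 1, links them. For homogeneous pools in symmetric equilibrium, *the loss under not-for-profit aggregation is at most a constant times the savings under for-profit aggregation*. The constant does not depend on the distributions, the utilities, the number of pools, or the network.

The underlying economics is classical. Ownership can cure congestion [8], and monopoly can offset an externality [9]. For one deterministic commons with infinitesimal users, a bound of our type follows from textbook reasoning: welfare is toll revenue plus user surplus, and user surplus is largest without a toll. Two obstacles arise here.

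- The penalty game is stochastic and has finitely many players, and prosumer surplus need not increase with the price. For another equally fair sharing rule, no constant guarantee exists.
- With several commons, free access can overuse some and underuse others [10, 11]. Loop flows also make injections at different buses complementary, so the pools cannot be treated one at a time.

In form, our guarantee resembles that of Deng, Mao, Sivan and Wang [12] for the better of two mechanisms in bilateral trade.

Section 2 describes the game within a pool. Section 3 introduces the market and states the efficiency guarantees. Section 4 gives the properties of equilibrium supply on which they rest. Section 5 shows how sharp the results are, and Section 6 concludes. All proofs are in the Appendix.

## 2. The Game between a Pool of Prosumers and Its Aggregator

A pool has $N$ prosumers. Prosumer $i$ has installed capacity $\bar C$ and random available capacity $C_i\in[0,\bar C]$. Write $S=\sum_iC_i$ and $\bar q=N\bar C$. The aggregator posts a price $\rho$, and each prosumer offers $x_i\in[0,\bar C]$ before capacities are realized.

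The pool's net shortfall is bought back at an exogenous real-time price $\lambda\ge0$, which may be random with finite mean. Define

$$s_i=x_i-C_i,\qquad \Delta=\sum_js_j,\qquad P=\sum_js_j^+,\qquad \beta=\Delta^+/P,$$

with $\beta=0$ if $P=0$. The proportional rule charges prosumer $i$ the penalty

$$\phi_i=\lambda\beta s_i^+. \tag{1}$$

He has a concave nondecreasing utility $u$ on $[0,\infty)$ and a nominal demand $d^0>\bar C$. His opportunity cost

$$g(x)=\mathbb E\big[u(d^0+C_i)-u(d^0+C_i-x)\big]$$

is convex and nondecreasing, with $g(0)=0$. Up to a constant, his payoff is $\rho x_i-g(x_i)-\mathbb E\phi_i$, as in [1].

**Assumption 1 (Homogeneous pools).** *The members of a pool have the same $\bar C$, $d^0$ and $u$. The law of $(\lambda,C_1,\dots,C_N)$ is invariant under permutations of the capacities. The pool responds to each price with a symmetric Nash equilibrium.*

Unlike [1], we do not require a density or full support, and $\lambda$ may be correlated with the capacities. Different pools may differ in every parameter.

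Consider the symmetric profile $x_i=x=q/N$, and let $k=\#\{j:C_j<x\}$. With $g'_-$ denoting the left derivative, set

$$M(q)=g'_-(x)+\frac1N\,\mathbb E\Big[\lambda\,\mathbf 1_{\{\Delta>0\}}\big(1+(k-1)\beta\big)\Big],\qquad 0<q\le\bar q. \tag{2}$$

Products such as $qM(q)$ are taken to be zero at $q=0$.

**Proposition 1 (Equilibrium supply).** *Under Assumption 1, $M$ is nonnegative, nondecreasing and left-continuous. The symmetric profile with total $q$ is a Nash equilibrium at price $\rho$ if and only if*

$$M(q)\le\rho\le M(q+). \tag{3}$$

*The left inequality is omitted when $q=0$, and the right one when $q=\bar q$.*

An equal split minimizes opportunity costs. Hence the least true cost at which the pool can commit to $q$ is the convex function

$$T(q)=Ng(q/N)+\mathbb E\big[\lambda(q-S)^+\big].$$

## 3. Price of Aggregation with and without a Profit Motive

Pools $\ell=1,\dots,L$ are located at the buses of a DC network with line limits, inelastic demands and convex generation costs. Let $\Gamma(\mathbf q)$ be the least cost of conventional dispatch when the pools inject $\mathbf q$. This function is convex. We take it to be finite on $\mathbb R^L$, as it is when load can be shed and power spilled at finite cost.

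The avoided generation cost $B(\mathbf q)=\Gamma(\mathbf 0)-\Gamma(\mathbf q)$ is concave, and its supergradients $\mathbf p\in\partial B(\mathbf q)$ are the nodal prices. The *savings* from DERs and their first-best value are

$$W(\mathbf q)=B(\mathbf q)-\sum_\ell T_\ell(q_\ell),\qquad W^*=\max_{0\le q_\ell\le\bar q_\ell}W(\mathbf q).$$

The first best takes the pools as given, with each settling its own shortfall. Its total cost is $\mathcal C^*=\Gamma(\mathbf 0)-W^*$.

**For-profit aggregation.** Each aggregator takes her nodal price $p$ as given. By Proposition 1, she can earn

$$\Pi(p)=\max_q\,q\,(p-M(q)).$$

As in [1], she submits the resulting supply curve. The integral of its inverse is

$$A(q)=\sup_p\,\{pq-\Pi(p)\},$$

the convex envelope of $qM(q)$. The system operator selects a solution $\mathbf q^{\mathcal A}$ of

$$\mathcal C^*_{\mathcal A}=\min_{\mathbf q}\Big\{\Gamma(\mathbf q)+\sum_\ell A_\ell(q_\ell)\Big\}. \tag{4}$$

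Let $V_{\mathcal A}=\Gamma(\mathbf 0)-\mathcal C^*_{\mathcal A}$ be the savings measured at the submitted offers, and let $W_{\mathcal A}=W(\mathbf q^{\mathcal A})$ be the true savings. We show in Section 4 that $W_{\mathcal A}\ge V_{\mathcal A}$.

**Not-for-profit aggregation.** Each aggregator posts her nodal price and keeps no margin. This is the "purely social aggregator" of [1]. An outcome is a pair $(\hat{\mathbf q},\hat{\mathbf p})$ such that $\hat{\mathbf p}\in\partial B(\hat{\mathbf q})$ and each $\hat q_\ell$ satisfies (3) at $\rho=\hat p_\ell$.

As in traffic assignment [13], these are the optimality conditions for maximizing the concave function $B(\mathbf q)-\sum_\ell\int_0^{q_\ell}M_\ell$. An outcome therefore exists. Write $W_0=W(\hat{\mathbf q})$.

**Aggregation with wholesale market power.** We also consider a single firm that controls all pools and anticipates its effect on prices. For any selection $\mathbf p(\mathbf q)\in\partial B(\mathbf q)$, its optimal profit is

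$$\Pi_{\rm mon}=\sup_{\mathbf q}\sum_\ell q_\ell\big(p_\ell(\mathbf q)-M_\ell(q_\ell)\big).$$

Whatever quantities it chooses, the true savings are at least its profit (Section 4).

**Theorem 1 (The two designs cannot both fail).** *Suppose that Assumption 1 holds, penalties are shared by (1), and every pool has at least $N\ge2$ members. Let $\eta=N/(N-1)$. For every not-for-profit outcome:*

*(a) On every DC network, $\;W^*\le\sqrt2\,\eta\,V_{\mathcal A}+W_0$.*

*(b) On every radial network, including a single bus, $\;W^*\le\eta\,V_{\mathcal A}+W_0$.*

*(c) On every DC network, $\;W^*\le2\eta\,\Pi_{\rm mon}+W_0$.*

If $c$ is the coefficient in one of these inequalities, the better design attains at least $W^*/(1+c)$. The last column below comes from Section 5.

| Setting | Guaranteed share of $W^*$ | Limit as $N\to\infty$ | Upper bound on the best possible limit |
|---|---|---|---|
| Radial network | $(N-1)/(2N-1)$ | $1/2$ | $1/2$ |
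| Any DC network | $1/(1+\sqrt2\eta)$ | $\sqrt2-1$ | $0.44$ |
| Any DC network, with market power | $(N-1)/(3N-1)$ | $1/3$ | not determined |

A regulator need not know which design is better. Choosing the for-profit design for the whole market with probability $c/(1+c)$ gives the same guarantee in expectation. This lottery uses no information about utilities, costs or distributions.

We next bound the metric of [1]. Let $\mathcal C^*_{\mathcal P}$ be the dispatch cost under direct participation, where each prosumer bids his stand-alone cost $g_i(x_i)+\mathbb E[\lambda(x_i-C_i)^+]$. Then $\mathsf{PoAg}=\mathcal C^*_{\mathcal A}/\mathcal C^*_{\mathcal P}$. Pooling never increases penalties, so $\mathcal C^*_{\mathcal P}\ge\mathcal C^*$.

This bound does not need Assumption 1. Members of a pool may have different utilities and installed capacities, and any joint law. In that case:

- $T(q)$ uses the cheapest split of $q$ among the members.
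- A pure equilibrium exists at every price, because payoffs are continuous and concave in a player's own offer on compact intervals [14].
- We let $X(\rho)$ be the total offer in any selected equilibrium, and put $\Pi(p)=\sup_{\rho\ge0}(p-\rho)^+X(\rho)$.

**Theorem 2 (Worst-case price of aggregation).** *Allow heterogeneous pools sharing penalties by (1) on any DC network, and let $\mathbf p^{\mathcal A}$ be clearing prices of (4). Then*

$$\mathcal C^*_{\mathcal A}-\mathcal C^*\le\frac1e\sum_\ell(p^{\mathcal A}_\ell)^+\bar q_\ell .$$

*Suppose that $\mathcal C^*_{\mathcal A}>0$ and that the penetration $\alpha=\sum_\ell(p^{\mathcal A}_\ell)^+\bar q_\ell/\mathcal C^*_{\mathcal A}$ is less than $e$. Then $\mathsf{PoAg}\le(1-\alpha/e)^{-1}$. For each $\alpha\in(0,e/(e-1))$, equality holds in some homogeneous single-bus market.*

The extremal curve and the constant $1/e$ are familiar from monopoly pricing [15, 16]. Theorem 2 shows that heterogeneity, correlation and strategic penalty sharing add nothing to this worst case. Its bound is relative to the value of installed capacity, so it does not guarantee any fixed share of $W^*$.

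## 4. Studying the Equilibrium Supply

The proof of Theorem 1 replaces $M$ by the marginal cost that a prosumer would perceive if he treated $\beta$ as fixed:

$$m(q)=g'_-(q/N)+\frac1N\,\mathbb E[\lambda k\beta].$$

**Proposition 2 (Structure of supply).** *Under Assumption 1, a pool of $N\ge2$ prosumers satisfies the following on $(0,\bar q]$.*

*(i) The function $m$ is nondecreasing, and $m\le M\le T'_-$.*

*(ii) The function $R(q)=q\,m(q)-T(q)$ is nonnegative and nondecreasing.*

*(iii) $M\big((1-1/N)q\big)\le m(q)$.*

Part (i) says that prosumers underestimate the cost of their offers. Their surplus $qM(q)-T(q)$ can fall as $q$ grows, but (ii) identifies a portion of it that cannot. Part (iii) says that reducing the quantity by a fraction $1/N$ compensates for all strategic influence on $\beta$. Each property holds realization by realization, which is why no regularity is needed.

Parts (i) and (ii) give $T(q)\le qM(q)$. Since $T$ is convex,

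$$T(q)\le A(q)\le qM(q). \tag{5}$$

Hence $W_{\mathcal A}\ge V_{\mathcal A}$. Since $B(\mathbf q)\ge\mathbf p(\mathbf q)\cdot\mathbf q$, it also follows that the savings under a firm with market power are at least its profit.

On a radial network, the overused pools can be separated from the underused ones. On a meshed network this is no longer possible. We instead evaluate the for-profit market along the path

$$\mathbf z_w=w^2\,\mathbf q^*+\tfrac12(1-w^2)\,\hat{\mathbf q},\qquad \sqrt2-1\le w\le1,$$

where $\mathbf q^*$ is first best, and integrate with weight $dw/w^2$. This weight recovers the loss in every overused pool and charges no underused pool more than its true incremental cost. Its total mass is $\sqrt2$.

## 5. Illustrative Examples

### 5.1 A Single Bus

Call a sharing rule *regular* if it is defined for all shortfall vectors, is nonnegative and budget balanced, exempts prosumers who have no shortfall, and is convex in a prosumer's own shortfall. The proportional rule is regular.

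**Proposition 3.** *For every $N\ge2$ and $\varepsilon>0$, each of the following occurs in some single-bus market with one pool of size $N$ satisfying Assumption 1.*

*(a) $W_{\mathcal A}\le\varepsilon W^*$ and $W_0=W^*>0$.*

*(b) $W_0\le\varepsilon W^*$ and $W_{\mathcal A}=W^*>0$. Moreover, $\mathsf{PoAg}<1$.*

*(c) $\max\{W_{\mathcal A},W_0\}\le(\frac12+\varepsilon)W^*$, with $W^*>0$.*

*The same markets work for every regular rule.*

In (a), capacities move together, and the markdown excludes most of the supply. In (b), at most one prosumer suffers an outage. Without a margin, everyone offers his whole capacity and nothing is left to cover that outage. The for-profit aggregator's markdown restores exactly the efficient reserve, and she also outperforms direct participation. Thus the inequality $\mathsf{PoAg}\ge1$ stated in [1] does not extend to all exchangeable laws.

Part (c) shows that no regular rule can improve on the limit $1/2$.

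### 5.2 A Meshed Network

**Proposition 4.** *For every sufficiently large $N$, there is a three-bus market with four pools of size $N$, satisfying Assumption 1, in which $W^*>0$ and $\max\{W_{\mathcal A},W_0\}\le0.44\,W^*$.*

For large pools, a single loop therefore lowers the guarantee below its radial value.

### 5.3 The Role of the Hypotheses

The *equal-relief rule* spreads the pool's surplus equally among those who are short, giving nobody more than his shortfall. It is regular and satisfies all five fairness axioms listed in [1].

**Proposition 5.** *On a single bus, $\max\{W_{\mathcal A},W_0\}/W^*$ can be arbitrarily small in either of the following cases.*

*(a) Penalties are proportional, and the pool consists of two different prosumers.*

*(b) Assumption 1 holds, the pool is large, and penalties follow the equal-relief rule.*

## 6. Conclusions and Future Directions

Neither for-profit nor not-for-profit aggregation secures a fixed share of the value of DERs in every market. With homogeneous pools, symmetric equilibria and proportional penalties, the better of the two always does. For large pools, the best possible guarantee is exactly $1/2$ on radial networks and lies between $0.414$ and $0.44$ on general DC networks.

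The exact constant for meshed networks remains open. We have not treated asymmetric equilibria in Theorem 1, or real-time prices that respond to DER shortfalls. It would also be useful to know how much heterogeneity within a pool a constant guarantee can tolerate.

## 7. Appendix

### 7.1 Proof of Proposition 1

Convexity of the penalty is known [2, 5], and we recall the argument. Fix a realization and the other offers. Put $P'=\sum_{j\ne i}s_j^+$ and $Q=\sum_{j\ne i}(-s_j)^+$. For $s_i>0$,

$$\phi_i=\lambda\Big(s_i-Q\,\frac{s_i}{s_i+P'}\Big)^+.$$

This is convex and nonnegative, and it tends to zero as $s_i\downarrow0$. Since $\phi_i=0$ for $s_i\le0$, the penalty is convex on $\mathbb R$.

If $s_i>0$ and $\Delta>0$, its left derivative is

$$\lambda\big(\beta+(1-\beta)s_i/P\big). \tag{6}$$

Otherwise the left derivative is zero. The right derivative is (6) if $s_i\ge0$, $\Delta\ge0$ and $P>0$. It is $\lambda$ if all $s_j=0$, and zero otherwise. All slopes lie in $[0,\lambda]$, so one-sided differentiation commutes with expectation.

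At the symmetric profile $x$, the left derivatives sum over $i$ to

$$\lambda\,\mathbf 1_{\{\Delta>0\}}\big(1+(k-1)\beta\big). \tag{7}$$

As $x$ rises, the gross shortfall rises and the gross surplus falls. So $\beta$ is nondecreasing, as are $k$ and $\Delta$. Expression (7) is therefore nondecreasing in $x$, and it is left-continuous.

The right derivatives sum to the right limit of (7). Indeed, when $\Delta\ge0$ and $P>0$, both equal $\lambda(1+(k^+-1)\beta)$, where $k^+=\#\{j:C_j\le x\}$. When all $s_j=0$, both equal $N\lambda$. When $\Delta<0$, both vanish.

By exchangeability, each prosumer's expected derivative is $1/N$ of the expected sum. His convex cost $g(x_i)+\mathbb E\phi_i$ thus has left and right derivatives $M(q)$ and $M(q+)$ at $x_i=x$. This gives (3). ∎

### 7.2 Proof of Proposition 2

(i) The functions $g'_-$, $k$ and $\beta$ are nondecreasing in $x$. If $\Delta\le0$, then $\beta=0$. If $\Delta>0$, then $k\beta\le1+(k-1)\beta\le N$. The claim follows because $T'_-(q)=g'_-(x)+\mathbb E[\lambda\mathbf 1_{\{\Delta>0\}}]$.

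(ii) We have $\Delta^+=\beta P=\beta\big(kx-\sum_{j:C_j<x}C_j\big)$. Hence

$$R(q)=N\big(xg'_-(x)-g(x)\big)+\mathbb E\Big[\lambda\beta\sum_{j:C_j<x}C_j\Big].$$

The first term is nonnegative and nondecreasing, since $g$ is convex and $g(0)=0$. In the second, every factor is nonnegative and nondecreasing in $x$.

(iii) Let $y=(1-1/N)x$. Since $g'_-(y)\le g'_-(x)$, it suffices to prove

$$1+(k(y)-1)\beta(y)\le k(x)\beta(x) \tag{8}$$

for each realization with $\Delta(y)>0$.

Write $k=k(y)$ and $\beta=\beta(y)$. Let $\sigma=P(y)/k\in(0,y]$ be the average shortfall of those who are short at $y$. Then

$$\Delta(x)=\Delta(y)+N(x-y)=\beta k\sigma+x.$$

The prosumers who become short between $y$ and $x$ have larger capacities than those already short. The average shortfall at $x$ therefore satisfies $P(x)/k(x)\le\sigma+x/N$. It follows that

$$k(x)\beta(x)=\frac{\Delta(x)}{P(x)/k(x)}\ge\frac{\beta k\sigma+x}{\sigma+x/N}.$$

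Finally,

$$\beta k\sigma+x-\Big(\sigma+\frac xN\Big)\big(1+(k-1)\beta\big)=(1-\beta)(y-\sigma)+\beta x\,\frac{N-k}{N}\ge0,$$

which proves (8). ∎

### 7.3 Proof of Theorem 1

Fix a not-for-profit outcome $(\hat{\mathbf q},\hat{\mathbf p})$ and any feasible $\mathbf q$. We bound $W(\mathbf q)$ in six steps.

*Step 1: Reduction to individual pools.* For feasible $\mathbf z$, put

$$F(\mathbf z)=B(\mathbf z)-\sum_\ell z_\ell m_\ell(z_\ell).$$

Every pool has at least $N$ members, so Proposition 2(iii) and the monotonicity of $M_\ell$ give $M_\ell(z_\ell/\eta)\le m_\ell(z_\ell)$. Concavity gives $B(\mathbf z/\eta)\ge B(\mathbf z)/\eta$. Evaluating (4) at $\mathbf z/\eta$ and using (5), we obtain

$$F(\mathbf z)\le\eta V_{\mathcal A}. \tag{9}$$

The concave function $\tilde B(\mathbf z)=B(\mathbf z)-\hat{\mathbf p}\cdot\mathbf z$ vanishes at $\mathbf 0$ and is maximized at $\hat{\mathbf q}$. For each pool, suppressing its index, define

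$$U=\hat p\hat q-T(\hat q),\qquad h(z)=\hat pz-T(z)-U,\qquad f(z)=z\big(\hat p-m(z)\big).$$

Then $F(\mathbf z)=\tilde B(\mathbf z)+\sum_\ell f_\ell(z_\ell)$, and

$$W_0=\tilde B(\hat{\mathbf q})+\sum_\ell U_\ell,\qquad W(\mathbf q)=\tilde B(\mathbf q)+\sum_\ell h_\ell(q_\ell)+\sum_\ell U_\ell. \tag{10}$$

If $\hat q>0$, then $m(\hat q)\le M(\hat q)\le\hat p$, so $U\ge R(\hat q)\ge0$. If $\hat q=0$, then $U=0$. Now $f(z)-h(z)=U-R(z)$, where $R(0)=0$. Since $m$ and $R$ are nondecreasing,

$$f(z)\ge\max\{0,h(z)\}\qquad(0\le z\le\hat q). \tag{11}$$

For $z>\hat q$, put $\psi(z)=T'_-(z)-\hat p$. This function is nondecreasing and left-continuous. It is nonnegative because $T'_-(z)\ge M(z)\ge M(\hat q+)\ge\hat p$. Using $m\le T'_-$, we get

$$h(z)=-\int_{\hat q}^z\psi\le0,\qquad f(z)\ge-z\psi(z)\qquad(z>\hat q). \tag{12}$$

*Step 2: Pools with $q\le\hat q$.* Let $a,b\ge0$ satisfy $a+2b=1$, and put $z=aq+b\hat q\le\hat q$. We claim that

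$$f(z)\ge(a+b)\,h(q). \tag{13}$$

By (11), we may assume $h(q)>0$. Since $h(0)\le0=h(\hat q)$, this forces $0<q<\hat q$.

If $z\le q$, the monotonicity of $m$ and (11) give

$$f(z)\ge\frac zq\,f(q)\ge\frac zq\,h(q),\qquad\text{where}\quad\frac zq=a+b\,\frac{\hat q}{q}\ge a+b.$$

If $z>q$, then (11) and the concavity of $h$ give

$$f(z)\ge h(z)\ge\frac{\hat q-z}{\hat q-q}\,h(q),\qquad\text{where}\quad\frac{\hat q-z}{\hat q-q}=a+b\,\frac{\hat q}{\hat q-q}\ge a+b.$$

This proves (13).

Now let $\omega=\sqrt2-1$, and let $\nu$ be the measure $dw/w^2$ on $[\omega,1]$. Put

$$a_w=w^2,\qquad b_w=\frac{1-w^2}2,\qquad \mathbf z_w=a_w\mathbf q+b_w\hat{\mathbf q}.$$

Direct integration gives

$$\int d\nu=\sqrt2,\qquad\int a_w\,d\nu=1-\omega,\qquad\int b_w\,d\nu=\omega. \tag{14}$$

Integrating (13), we find that every pool with $q\le\hat q$ satisfies

$$\int f(z_w)\,d\nu\ge h(q). \tag{15}$$

*Step 3: Pools with $q>\hat q$.* We show that (15) holds here as well. First, for each $r\in[\hat q,q)$,

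$$\int z_w\mathbf 1_{\{z_w>r\}}\,d\nu\le q-r. \tag{16}$$

To see this, note that $z_w\le\zeta_w:=w^2(q-r/2)+r/2$. If $r=0$, the integral is at most $\int_0^1q\,dw=q$. If $r>0$, then $\zeta_w>r$ exactly when $w>w_r$, where $w_r\in(0,1)$ solves $(q-r/2)w_r^2=r/2$. The integral is then at most

$$\int_{w_r}^1\frac{\zeta_w}{w^2}\,dw=\Big(q-\frac r2\Big)(1-w_r)+\frac r2\Big(\frac1{w_r}-1\Big)=q-r.$$

For $t\ge0$, the set $\{z\in(\hat q,q]:\psi(z)>t\}$ is an interval $(r_t,q]$, where we take $r_t=q$ if it is empty. Since $z_w\le q$, relations (11), (12) and (16) and Tonelli's theorem give

$$\int f(z_w)\,d\nu\ge-\int_0^\infty\!\!\int z_w\mathbf 1_{\{z_w>r_t\}}\,d\nu\,dt\ge-\int_0^\infty(q-r_t)\,dt=-\int_{\hat q}^q\psi=h(q).$$

*Step 4: Part (a).* The point $\mathbf z_w$ is a convex combination of $\mathbf q$, $\hat{\mathbf q}$ and $\mathbf 0$. It is therefore feasible, and

$$\tilde B(\mathbf z_w)\ge a_w\tilde B(\mathbf q)+b_w\tilde B(\hat{\mathbf q}).$$

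By (9), (14) and (15),

$$\sqrt2\,\eta V_{\mathcal A}\ge\int F(\mathbf z_w)\,d\nu\ge(1-\omega)\tilde B(\mathbf q)+\omega\tilde B(\hat{\mathbf q})+\sum_\ell h_\ell(q_\ell)\ge\tilde B(\mathbf q)+\sum_\ell h_\ell(q_\ell).$$

By (10) and $\tilde B(\hat{\mathbf q})\ge0$, the last expression is at least $W(\mathbf q)-W_0$. This proves (a).

*Step 5: Part (b).* Write $\mathbf q=\mathbf q'+\mathbf q''$, where $\mathbf q'$ keeps the coordinates with $q_\ell\le\hat q_\ell$ and $\mathbf q''$ keeps the others. On a radial network,

$$B(\mathbf q)\le B(\mathbf q')+B(\mathbf q''). \tag{17}$$

This is a standard substitution property of network flows [17], and we include the argument.

Add a ground node. Join it to each bus by an arc carrying net conventional production, and to the bus of each pool by an arc carrying that pool's injection. On a tree, Kirchhoff's voltage law imposes no constraint. A dispatch is thus a circulation, and its cost is a sum of convex, possibly infinite, functions of the arc flows.

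Let $\mathbf y^0$ and $\mathbf y^1$ be optimal circulations for the injections $\mathbf 0$ and $\mathbf q$. Decompose $\mathbf y^1-\mathbf y^0$ into flows on simple cycles that agree with it in sign on every arc. A cycle can traverse a pool arc only away from the ground node, so it uses at most one pool arc. Let $\boldsymbol\delta'$ be the sum of the cycles through the pools kept in $\mathbf q'$, and let $\boldsymbol\delta''$ be the sum of the rest.

Then $\mathbf y^0+\boldsymbol\delta'$ and $\mathbf y^0+\boldsymbol\delta''$ are circulations with injections $\mathbf q'$ and $\mathbf q''$. On each arc, $\delta'$ and $\delta''$ have the same sign, so the convex arc cost $c$ satisfies

$$c(y^0+\delta')+c(y^0+\delta'')\le c(y^0)+c(y^1).$$

Summing over arcs gives $\Gamma(\mathbf q')+\Gamma(\mathbf q'')\le\Gamma(\mathbf 0)+\Gamma(\mathbf q)$, which is (17).

Inequality (17) also holds for $\tilde B$. By (11) and (12), $\sum_\ell h_\ell(q_\ell)\le\sum_\ell f_\ell(q'_\ell)$. Hence (9) and (10) give

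$$W(\mathbf q)\le F(\mathbf q')+\tilde B(\mathbf q'')+\sum_\ell U_\ell\le\eta V_{\mathcal A}+W_0.$$

*Step 6: Part (c).* Every pool satisfies $h(q)\le2f(\hat q/2)$. For $q\le\hat q$, this is (13) with $a=0$. For $q>\hat q$, it follows from (11) and (12). By (10),

$$W(\mathbf q)-W_0\le2\sum_\ell f_\ell(\hat q_\ell/2).$$

Let the firm choose $\mathbf z=\hat{\mathbf q}/(2\eta)$. Concavity of $B$ gives $(\mathbf p(\mathbf z)-\hat{\mathbf p})\cdot(\mathbf z-\hat{\mathbf q})\le0$. As $\mathbf z-\hat{\mathbf q}=-(2\eta-1)\mathbf z$, we get $\mathbf p(\mathbf z)\cdot\mathbf z\ge\hat{\mathbf p}\cdot\mathbf z$. Also $M_\ell(z_\ell)\le m_\ell(\hat q_\ell/2)$, as in Step 1. Therefore

$$\Pi_{\rm mon}\ge\frac1\eta\sum_\ell f_\ell(\hat q_\ell/2),$$

and (c) follows. ∎

### 7.4 Proof of Theorem 2

Fix a pool and let $\Psi(p)=\max_q\{pq-T(q)\}$. This function is convex and vanishes for $p\le0$. Almost everywhere, its derivative is the maximizing quantity.

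Let $0\le\rho'<\rho$. Let $\mathbf x$ be the selected equilibrium at $\rho$, with total $X$. Let $\mathbf y$, with total $Y$, maximize

$$\rho'Y-\sum_ig_i(y_i)-\mathbb E[\lambda(Y-S)^+].$$

We claim that $Y\le X$. Otherwise $y_i>x_i$ for some $i$. By Section 7.1, the right derivative of his penalty at $\mathbf x$ is at most $\lambda\mathbf 1_{\{S\le X\}}$. Optimality of $\mathbf y$ and the equilibrium condition at $\mathbf x$ then give

$$\rho'\ge g'_{i,-}(y_i)+\mathbb E[\lambda\mathbf 1_{\{S<Y\}}]\ge g'_{i,+}(x_i)+\mathbb E[\lambda\mathbf 1_{\{S\le X\}}]\ge\rho,$$

a contradiction.

For $0\le\rho<p$, we have $X(\rho)\le\min\{\bar q,\Pi(p)/(p-\rho)\}$. Let $\rho\downarrow\rho'$ and integrate over $\rho'\in(0,p)$. Writing $\Pi=\Pi(p)\le p\bar q$, we obtain

$$\Psi(p)\le\int_0^p\min\{\bar q,\Pi/t\}\,dt=\Pi+\Pi\ln\frac{p\bar q}{\Pi}\le\Pi+\frac{p\bar q}{e}.$$

The logarithmic term is read as zero if $\Pi=0$. Thus $\Psi(p)-\Pi(p)\le p^+\bar q/e$ for every real $p$.

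The clearing prices $\mathbf p=\mathbf p^{\mathcal A}$ satisfy $-\mathbf p\in\partial\Gamma(\mathbf q^{\mathcal A})$ and $A_\ell(q^{\mathcal A}_\ell)=p_\ell q^{\mathcal A}_\ell-\Pi_\ell(p_\ell)$. For every feasible $\mathbf q$,

$$\Gamma(\mathbf q)+\sum_\ell T_\ell(q_\ell)\ge\Gamma(\mathbf q^{\mathcal A})+\mathbf p\cdot\mathbf q^{\mathcal A}-\sum_\ell\Psi_\ell(p_\ell)=\mathcal C^*_{\mathcal A}-\sum_\ell\big(\Psi_\ell(p_\ell)-\Pi_\ell(p_\ell)\big).$$

This proves the first bound. The second follows from $\mathcal C^*_{\mathcal P}\ge\mathcal C^*$.

For tightness, take the pool (18) below with $\kappa=1$ and $\delta=\delta'=1/e$, and a demand $D>1$. Then $\mathcal C^*_{\mathcal A}=D-1/e$, $\mathcal C^*_{\mathcal P}=D-2/e$ and $\alpha=1/(D-1/e)$. These values give equality. ∎

### 7.5 Proof of Proposition 3

Take a generator with constant marginal cost $\kappa$, a demand above $1$, and a pool with $\bar q=1$, $g=0$ and $\lambda=N$. A linear utility $\gamma z$ would only shift all prices by $\gamma$. Put $\theta=1-1/N$.

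We use two facts. If $q(\kappa-M(q))$ has a unique maximizer, that maximizer is $q^{\mathcal A}$. If $M<\kappa$ throughout, then $\hat q=1$.

(a) Let $0<\kappa\le\lambda$ and $0<\delta'\le\delta<1$. Let every capacity equal $S/N$, where $S\in[\delta,1]$ has the law determined by

$$\lambda\Pr(S<q)=\begin{cases}0,&q\le\delta,\\ \kappa(1-\delta'/q),&\delta<q\le1.\end{cases} \tag{18}$$

Both $M$ and $T'_-$ equal (18). Choose $\delta'=\delta/2$. Then $q^{\mathcal A}=\delta$, so

$$W_{\mathcal A}=\kappa\delta,\qquad W_0=W^*=\kappa\delta\big(1+\tfrac12\ln(1/\delta)\big).$$

Let $\delta\to0$.

(b) Set $\kappa=1$. An *outage* is the event that one uniformly chosen prosumer has capacity zero while the others have full capacity. Let an outage occur with probability $1-\delta$, where $0<\delta<1/2$. Otherwise, let all capacities be full.

Then $M=0$ on $(0,\theta]$, $M=1-\delta$ on $(\theta,1]$, and $T(q)=N(1-\delta)(q-\theta)^+$. Hence $W_{\mathcal A}=V_{\mathcal A}=W^*=\theta$, while $W_0=\delta$. Under direct participation each prosumer has marginal cost $1-\delta$, so the savings are $\delta<\theta$. Thus $\mathsf{PoAg}<1$. Let $\delta\to0$.

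(c) Set $\kappa=1$. For small $\delta>0$, put

$$\mu_1=1-\frac{\delta(1-\delta)}{\theta},\qquad\mu_2=1-\mu_1-\delta^2.$$

With probability $\mu_1/N$, every capacity equals $\delta/N$. With probability $\mu_2$, there is an outage. Otherwise, all capacities are full.

On $(0,\delta]$, $(\delta,\theta]$ and $(\theta,1]$, the function $M$ equals $0$, $\mu_1$ and $1-\delta^2$. The largest profits on these intervals are $\delta$, $\delta(1-\delta)$ and $\delta^2$. Since $T(q)=\mu_1(q-\delta)^++N\mu_2(q-\theta)^+$, we find

$$W_{\mathcal A}=\delta,\qquad W_0=\mu_1\delta+\delta^2,\qquad W^*\ge W(\theta)=\delta(1-\delta)+\mu_1\delta.$$

As $\delta\to0$, we have $\mu_1\to1$, and the claim follows.

Finally, consider any regular rule. Convexity and $\phi_i\le\lambda\Delta^+$ bound its slopes by $\lambda$, so $\phi_i\le\lambda s_i^+$. In the markets above, after any unilateral deviation from a symmetric profile, one of three cases holds in each realization.

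- The deviator is not short, and pays nothing.
- He alone is short, and pays $\lambda\Delta^+$.
- Nobody has a surplus, and budget balance forces $\phi_i=\lambda s_i$.

In each case he pays what he would pay under (1). The symmetric equilibria are therefore the same. ∎

### 7.6 Proof of Proposition 4

Buses $0,1,2$ form a triangle with equal reactances. The line between buses $1$ and $2$ has limit zero, and the other lines are unconstrained. Power can be spilled freely. Bus $0$ has a large demand and a generator with marginal cost $N/2$.

Pool 1 is at bus $1$, pools 2 and 3 are at bus $2$, and pool 4 is at bus $0$. The line limit forces equal net injections at buses $1$ and $2$, so

$$B(\mathbf q)=N\min\{q_1,\,q_2+q_3\}+\tfrac N2\,q_4.$$

Let $N\ge4$, $\lambda=N$ and $\theta=1-1/N$, and fix a small $\varepsilon>0$. Pools 1 to 3 have $\bar q=1$.

- **Pool 1** has $g=0$ and always suffers an outage. Thus $T_1(q)=N(q-\theta)^+$, with $M_1=0$ on $(0,\theta]$ and $M_1=1$ beyond.
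- **Pool 2** has $g=0$. One uniformly chosen member has full capacity, and the others have none. Thus $T_2(q)=N(q-1/N)^+$. By (2), $M_2=0$ on $(0,1/N]$, $M_2<N-1$ on $(0,1)$, and $M_2(1)=N-1$.
- **Pool 3** always has full capacity. Its concave utility is chosen so that $M_3=T'_{3,-}$ equals $N-1$ on $(0,\frac14]$ and $N-\frac{1-\varepsilon}{4q}$ beyond.
- **Pool 4** is that of Proposition 3(a) with $\kappa=N/2$. Its capacities are rescaled so that it contributes $5/4$ to both $W^*$ and $W_0$, and at most $\varepsilon$ to $W_{\mathcal A}$.

Pool 4 does not interact with the others, so it remains to examine pools 1 to 3.

*Not-for-profit outcome.* The quantities $(1,1,0)$ and prices $\hat{\mathbf p}=(1,N-1,N-1)$ form an outcome. Any maximizer of $B-\sum_\ell\int M_\ell$ must therefore maximize $B(\mathbf q)-\hat{\mathbf p}\cdot\mathbf q$ and each term $\hat p_\ell q_\ell-\int_0^{q_\ell}M_\ell$. This forces $q_1=q_2+q_3$ and $q_2=1$, so the quantities are unique. Their savings are $N-1-(N-1)=0$.

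*For-profit outcome.* For pools 1 and 2, the piecewise linear function $T$ agrees with $qM(q)$ at its kink and at both endpoints. Hence $A=T$ for these pools, by (5) and convexity. We have

$$B\le N(q_2+q_3),\qquad A_1\ge0,\qquad Nq_2-A_2(q_2)\le1,\qquad Nq_3-A_3(q_3)\le\tfrac14.$$

The last inequality is strict unless $q_3=\frac14$. All four are equalities at $(\frac14+\frac1N,\frac1N,\frac14)$. Every solution of (4) thus has $q_3=\frac14$, where $A_3=T_3$, and its true savings are $5/4$.

*First best.* The quantities $(\theta,\frac1N,1-\frac2N)$ give savings $\frac54+\frac{1-\varepsilon}4\ln(4-\frac8N)$.

Adding pool 4, we obtain

$$\frac{\max\{W_{\mathcal A},W_0\}}{W^*}\le\frac{5+4\varepsilon}{10+(1-\varepsilon)\ln(4-8/N)}.$$

As $\varepsilon\to0$ and $N\to\infty$, the right side tends to $5/(10+\ln4)<0.4392$. ∎

### 7.7 Proof of Proposition 5

In both examples the wholesale price is $1$ and $\lambda=2$.

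(a) Both prosumers have installed capacity $1$. The first has $C_1=0$, and his marginal opportunity cost is the function (18) with $\kappa=1$ and $\delta'=\delta/2$. The second has $C_2=1$ and constant marginal opportunity cost $1-\delta/4$.

If $\rho<1-\delta/4$, the second prosumer offers nothing, and the first pays no penalty. If $1-\delta/4<\rho\le1$, the second offers $1$. The first then faces marginal penalty $2$ and offers nothing. At $\rho=1-\delta/4$, the total offer is at most $1$.

The aggregator earns $\delta$ by procuring $\delta$, and at most $\delta/2$ by procuring more. Hence

$$W_{\mathcal A}=\delta,\qquad W_0=\delta/4,\qquad W^*\ge\delta\big(1+\tfrac12\ln(1/\delta)\big),$$

where the last bound uses the offers $(1,0)$. Let $\delta\to0$.

(b) Under the equal-relief rule, $\phi_i=\lambda(s_i-t_i)^+$, where $t_i\ge0$ solves

$$t_i+\sum_{j\ne i}\min\{s_j^+,t_i\}=\sum_{j\ne i}(-s_j)^+.$$

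The threshold $t_i$ does not depend on $s_i$, so the penalty is convex.

Let $N=2n$ with $n\ge2$, and take $\bar q=1$ and $g=0$. Given a random integer $J$, a uniformly chosen set of $J$ prosumers has full capacity, and the others have none. At the symmetric profile with total $q$, a prosumer without capacity has $s_i>t_i$ exactly when $q>J/N$, and $s_i=t_i$ exactly when $q=J/N$. So (3) holds with

$$M(q)=\lambda\,\mathbb E\big[(1-J/N)\mathbf 1_{\{J/N<q\}}\big].$$

Put $\tau_1=1$, $\tau_j=1/(2j)$ for $2\le j\le n$, and $\tau_{n+1}=1/(2N)$. Set

$$\Pr(J=j)=\frac{\tau_j-\tau_{j+1}}{\lambda(1-j/N)}\qquad(1\le j\le n).$$

These probabilities sum to at most one. Assign the remainder to $J=N$.

Then $1-M=\tau_j$ on $(\frac{j-1}N,\frac jN]$ for $j\le n$, and $1-M=\tau_{n+1}$ on $(\frac12,1]$. Profit is uniquely maximized at $q=1/N$, so $W_{\mathcal A}=1/N$. Also $\hat q=1$, and $W_0=1-M(1)=1/(2N)$.

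On the other hand, $W(q)=q-\lambda\,\mathbb E(q-J/N)^+$ gives

$$W(\tfrac12)-\tfrac12W(1)=\frac{\lambda}{2N}\,\mathbb E\big[J\mathbf 1_{\{J\le n\}}\big]\ge\frac1{2N}\sum_{j=1}^nj(\tau_j-\tau_{j+1})\ge\frac{\ln n}{4N}.$$

Therefore $\max\{W_{\mathcal A},W_0\}/W^*\le4/\ln n$, which tends to zero. ∎
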